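# Weighted Envy-freeable Allocations with Optimal Approximate Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fair an allocation of indivisible goods can be before money is paid, if subsidies must then make it exactly weighted envy-free. Aziz et al. (2024) achieved weighted envy-freeness up to one item transfer for two agents with additive valuations, and asked whether this extends to more agents. We show that it does not, and we find the best possible replacement. For $n$ agents with additive valuations and weights within a factor $\rho>1$, the worst-case number of transfers is exactly $1+\lceil (n-2)\rho/2\rceil$. This follows from an ordinal guarantee that is tight for every weight vector. The same allocation meets the optimal worst-case bound on subsidy per unit of weight. The optimal bounds are existential, and we give a polynomial time algorithm with weaker bounds. For matroidal valuations and non-wasteful allocations of an even number of items, we also determine the worst-case subsidy to within one unit.

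## 1 Introduction

When indivisible items are divided, envy is often unavoidable. Two remedies are standard: tolerate envy that is due to a few items, or remove envy by paying subsidies. Ideally, one allocation serves both purposes. It is then nearly fair if no money is available, and exactly fair once the money is paid.

With equal entitlements and additive valuations, such an allocation always exists. Brustle et al. [5] construct one that is envy-free up to one item (EF1), has nearly equal bundle sizes, and needs at most one unit of subsidy per agent when each item is worth at most one unit.

Aziz et al. [2] showed that this fails for weighted entitlements. For two agents, they proved that weighted envy-freeability is compatible with the weaker property of weighted envy-freeness up to one item transfer (WEF1-T). They left the case of more agents open. We answer their question by proving the tight weighted form of the theorem of Brustle et al.

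**Contributions.** There are $n$ agents with weights $w_i$ summing to one, and $m$ items. Subsidy bounds assume that each item is worth at most one. Let $H=\sum_i 1/w_i$ and $\rho=w_{max}/w_{min}$. We define a constant $\Delta(w)\le H$ that depends only on the weights and equals $H$ for almost all weights.

1. For additive valuations, there is a weighted envy-freeable allocation $X$ such that
$$\frac{|X_j\cap A|}{w_j}-\frac{|X_i\cap A|}{w_i}\le\Delta(w)$$
for all agents $i,j$ and every set $A$ of the form $\{g:v_i(g)\ge\theta\}$. This allocation needs a subsidy of at most $w_i\Delta(w)$ for each agent $i$. For no weight vector can $\Delta(w)$ be lowered in either statement.
2. Consequently, for $n\ge3$ and almost all weights, WEF1-T and weighted envy-freeability are incompatible. For those weights we find the exact number of transfers needed between each pair of agents.
3. For additive valuations, a polynomial time algorithm achieves both guarantees with $O(H\min\{\log m,1/w_{min}\})$ in place of $\Delta(w)$.
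4. For matroidal valuations, we match the subsidy lower bound of [2], which applies to even $m$, to within one unit.

| Valuation | Worst-case quantity | Lower bound | Upper bound |
|---|---|---|---|
| Additive | Ordinal envy | $\Delta(w)$ [Thm 1] | $\Delta(w)$ [Thm 2] |
| Additive, $\rho>1$ | Item transfers | $1+\lceil (n-2)\rho/2\rceil$ [Cor 1] | $1+\lceil (n-2)\rho/2\rceil$ [Cor 1] |
| Additive | Subsidy per unit of weight | $\Delta(w)$ [Thm 1] | $\Delta(w)$ [Thm 2] |
| Matroidal, non-wasteful | Subsidy per agent | $\frac m2(\rho-1)$, $m$ even [2] | $\lceil\frac m2\rceil(\rho-1)+1$ [Thm 4] |

*Table 1: Bounds for weighted envy-freeable allocations. One allocation meets the first three upper bounds simultaneously.*

**Organisation.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 proves the tight bounds for additive valuations, and Section 5 gives the algorithm. Section 6 treats matroidal valuations, and Section 7 lists open questions. Two short proofs are in the Appendix.

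## 2 Related Work

### 2.1 Envy-free allocation with money

Halpern and Shah [10] characterized envy-freeable allocations for equal weights. Brustle et al. [5] proved their theorem by iterated maximum weight matchings, and Lu et al. [15] extended its subsidy bound to mixed goods and chores. Goko et al. [9] obtained unit subsidies with maximum welfare for matroidal valuations.

Our rounds and thresholds generalize the rounds of [5] and their dual variables. The convex charges that we use are familiar from mechanism design [17].

### 2.2 Fair allocation with entitlements

Weighted relaxations of envy-freeness were developed by Chakraborty et al. [7, 8]. WEF1-T is compatible with ex-ante weighted envy-freeness [1, 11] and with fractional Pareto efficiency [14]. Like [1, 11], we round a fractional allocation under nested constraints, a technique of Budish et al. [6].

The closest work is [2]. For general additive valuations it bounds each subsidy by $m\rho$. For identical items it shows that bundle size per unit of weight must increase with an agent's value, and it obtains subsidies of at most $w_iH$. Our lower bound refines that argument.

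Klein Elmalem et al. [12, 13] give a subsidy bound independent of $m$ for integer weights. Panchapakesan and Vaish [16] extend the two-agent WEF1-T theorem to mixed goods and chores.

## 3 Model

Let $N$ be a set of $n\ge2$ agents and $M$ a set of $m\ge1$ items. The weights are positive reals with $\sum_i w_i=1$. Outside Section 6, each valuation $v_i$ is additive with $0\le v_i(g)\le1$. The upper bound only fixes the unit of money.

An *allocation* $X=(X_1,\dots,X_n)$ is a partition of $M$. Given subsidies $p_i\ge0$, the outcome $(X,p)$ is *weighted envy-free* (WEF) if
$$\frac{v_i(X_i)+p_i}{w_i}\ge\frac{v_i(X_j)+p_j}{w_j}\qquad\text{for all } i,j.$$
The allocation $X$ is *weighted envy-freeable* if such subsidies exist. Adding the inequalities for $(i,j)$ and $(j,i)$ gives the necessary condition
$$\frac{v_j(X_j)-v_i(X_j)}{w_j}\ge\frac{v_j(X_i)-v_i(X_i)}{w_i}.\tag{1}$$

**Definition 1 (Transfers).** We say that *$k$ transfers suffice* for the ordered pair $(i,j)$ if some $B\subseteq X_j$ with $|B|\le k$ satisfies $v_i(X_i\cup B)/w_i\ge v_i(X_j\setminus B)/w_j$. An allocation is *WEF$k$-T* if $k$ transfers suffice for every pair.

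**Definition 2 (Ordinal envy).** A *top set* of agent $i$ is a set $\{g:v_i(g)\ge\theta\}$ with $\theta\in\mathbb R$. The *ordinal envy* of $X$ is the maximum of $|X_j\cap A|/w_j-|X_i\cap A|/w_i$ over all agents $i,j$ and all top sets $A$ of $i$.

Since $M$ is a top set, ordinal envy also bounds the imbalance of weighted bundle sizes.

**Lemma 1.** *Suppose that the ordinal envy of $X$ is at most $\delta$. Then $\lceil\delta/(1/w_i+1/w_j)\rceil$ transfers suffice for $(i,j)$. The weighted envy of $i$ toward $j$ can also be removed by deleting at most $\lceil\delta w_j\rceil$ items from $X_j$.*

*Proof.* Let $k$ be the stated number of transfers. Let $B$ consist of the $k$ items of $X_j$ that $i$ values most, or all of $X_j$ if it has fewer. For each top set $A$ of $i$, either $X_j\cap A\subseteq B$ or $|B\cap A|=k$. In both cases
$$|(X_i\cup B)\cap A|/w_i\ge|(X_j\setminus B)\cap A|/w_j .$$
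Now use $v_i(S)=\int_0^\infty|\{g\in S:v_i(g)\ge\theta\}|\,d\theta$. The proof for deletion is the same. ∎

## 4 The Optimal Guarantee and its Implications

Let $L_i=\{0,1/w_i,2/w_i,\dots\}$ be the possible values of $|X_i|/w_i$. Write $\lceil x\rceil_i$ for the smallest element of $L_i$ that is at least $x$.

**Definition 3 (Staircase).** Given an ordering $i_1,\dots,i_n$ of the agents and a point $c_0\in L_{i_1}$, the corresponding *staircase* is
$$c_1=c_0+1/w_{i_1},\qquad c_r=\lceil c_{r-1}\rceil_{i_r}\quad(2\le r\le n).$$
Its *height* is $c_n-c_0$. Let $\Delta(w)$ be the supremum of all heights.

**Proposition 1.**

1. *For all weights, $\Delta(w)\le H$.*
2. *If $Qw_i$ is an integer for every $i$, where $Q>0$, then $\Delta(w)\le Q$.*
3. *If the weights are linearly independent over $\mathbb Q$, then every ordering has staircases of height arbitrarily close to $H$.*

The condition in part 3 holds for almost all weight vectors.

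### 4.1 Lower bound

**Example 1.** Take weights $(3/7,1/7,3/7)$ and four identical items, with per-item values $0<v_1<v_2<v_3$. By (1), weighted envy-freeability requires $|X_1|/3\le|X_2|\le|X_3|/3$. The bundle sizes are therefore $(0,1,3)$ or $(0,0,4)$. Agents 1 and 3 have equal weights, so one transfer does not suffice for $(1,3)$.

**Theorem 1.** *For every weight vector $w$ and every $\delta<\Delta(w)$, there are an additive instance with identical items and agents $i,j$ such that every WEF outcome has*
$$|X_j|/w_j-|X_i|/w_i>\delta\qquad\text{and}\qquad p_i>w_i\delta .$$
*If the weights are linearly independent over $\mathbb Q$, the distinct agents $i,j$ can be prescribed.*

*Proof.* Choose a staircase of height greater than $\delta$, and rename the agents so that its ordering is $1,\dots,n$. Take $m=\sum_{r=1}^n w_rc_r-1$ identical items with values $0<v_1<\dots<v_n\le1$. Consider a WEF outcome and put $z_r=|X_r|/w_r$. By (1), $z_1\le\dots\le z_n$.

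If $z_1\ge c_1$, then $z_r\ge c_r$ for all $r$ by induction. This uses more than $m$ items, so $z_1\le c_0$.

If $z_r<c_r$ for some $r\ge2$, then $z_r<c_{r-1}$ by the definition of $c_r$, and hence $z_{r-1}<c_{r-1}$. Thus $z_n<c_n$ would imply that at most $m+1-n$ items are allocated. So $z_n\ge c_n$.

It follows that $z_n-z_1\ge c_n-c_0>\delta$. Moreover, $p_1/w_1\ge v_1(c_n-c_0)$, which exceeds $\delta$ when $v_1$ is close enough to one. The last claim follows from Proposition 1(3). ∎

### 4.2 Upper bound

Our main theorem says that heterogeneous items are no worse than identical ones.

**Theorem 2.** *For additive valuations with item values in $[0,1]$ and any weights $w$, there is a WEF outcome $(X,p)$ such that $X$ has ordinal envy at most $\Delta(w)$ and $p_i\le w_i\Delta(w)$ for every agent $i$.*

We hand out items in rounds, while each agent lowers a personal threshold from one to zero. An item goes to an agent whose value exceeds her threshold by the largest amount. The key requirement is that agents whose thresholds are about to fall further hold at least as many items per unit of weight. The next lemma turns this into subsidies.

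**Lemma 2.** *Suppose that $X$ is built in rounds $1,\dots,T$, and that agent $i$ holds $w_iz_i^t$ items after round $t$. Let $\lambda^1,\dots,\lambda^T\in\mathbb R^N$, let $\lambda^{T+1}=0$, and put $d^t=\lambda^t-\lambda^{t+1}$. Assume the following.*

* *If $g$ goes to $j$ in round $t$, then $\pi_g:=v_j(g)-\lambda_j^t$ is nonnegative, and $\pi_g\ge v_i(g)-\lambda_i^t$ for all $i$.*
* *For each $t$, there is a convex function $\psi_t\ge0$ that has subgradient $d_i^t$ at $z_i^t$ for every $i$.*

*Define $r_j=\pi(X_j)/w_j+\sum_t\psi_t(z_j^t)$, where $\pi(X_j)=\sum_{g\in X_j}\pi_g$. If $r_j\le R$ for all $j$, then the subsidies $p_j=w_j(R-r_j)\in[0,w_jR]$ make $X$ WEF.*

*Proof.* Since $\lambda_i^s=\sum_{t\ge s}d_i^t$, the first assumption gives
$$\frac{v_i(X_j)}{w_j}-r_j\le\sum_t\bigl(d_i^tz_j^t-\psi_t(z_j^t)\bigr),$$
with equality when $j=i$. By the subgradient inequality, each summand is largest for $j=i$. Adding $R$ gives the WEF inequalities. Finally, $r_j\ge0$. ∎

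We now construct the rounds, assuming for the moment that $0<v_i(g)<1$ for all $i$ and $g$.

**Targets.** List $\bigcup_iL_i$ as $0=\tau_0<\tau_1<\cdots$, and choose $T$ with $w_{min}\tau_{T-1}>m$. For $S\subseteq N$, define
$$b_t(\emptyset)=\tau_t,\qquad b_t(S)=\max_{i\in S}\,\lceil b_t(S\setminus\{i\})\rceil_i .$$
This function is nondecreasing in $S$ and in $t$, and $b_0\equiv0$. If $S\subset S'$ and $i\in S'\setminus S$, then $[b_t(S),b_t(S')]$ contains the point $\lceil b_t(S)\rceil_i$ of $L_i$. Furthermore,
$$b_{t+1}(N)\le\tau_t+\Delta(w).\tag{2}$$
Indeed, $b_{t+1}(N)$ is the top of a staircase with $c_1=\lceil\tau_{t+1}\rceil_{i_1}$. Its starting point $c_0\in L_{i_1}$ is smaller than $\tau_{t+1}$, so $c_0\le\tau_t$.

**Thresholds.** A *schedule* $d$ gives each agent $i$ a probability vector $(d_i^0,\dots,d_i^{T-1})$. Her threshold in round $t$ is $\lambda_i^t=\sum_{s\ge t}d_i^s$, so $\lambda_i^0=1$ and $\lambda_i^T=0$. For $0\le t<T$, put
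$$\alpha_i^t=b_t(\{k:d_k^t<d_i^t\}),\qquad \beta_i^t=b_t(\{k:d_k^t\le d_i^t\}).$$
The interval $[\alpha_i^t,\beta_i^t]$ contains a point of $L_i$.

A pair $(j,t)$ with $1\le t\le T$ is *eligible* for item $g$ if, for all $i$,
$$v_i(g)\le\lambda_i^{t-1}\qquad\text{and}\qquad v_j(g)-\lambda_j^t\ge\max\{0,\;v_i(g)-\lambda_i^t\}.\tag{3}$$
Every item has an eligible pair: take the first round in which some agent's threshold is at most her value, and an agent maximizing the difference.

**Lemma 3.** *There are a schedule with $d^{T-1}=0$ and an assignment of every item to an eligible pair with the following property. If $w_iz_i^t$ is the number of items assigned to $i$ in rounds up to $t$, then for $0\le t<T$,*
$$z_i^t\le\beta_i^t,\qquad\text{and}\qquad z_i^t\ge\alpha_i^t\ \text{ whenever } d_i^t>0.\tag{4}$$

*Proof.* Consider triples $(d,x,y)$, where $d$ is a schedule, $x_g$ is a probability distribution on $N\times\{1,\dots,T\}$ for each item $g$, and $y_i^t\in[0,b_T(N)]$ for $0\le t<T$. These triples form a compact convex set. Define the excess
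$$e_i^t=\frac1{w_i}\sum_{g}\sum_{1\le s\le t}x_g(i,s)-y_i^t .$$
Map $(d,x,y)$ to the set of all triples $(d',x',y')$ such that:

* $d_i'$ is supported on the indices $t$ that maximize $e_i^t$;
* $x_g'$ is supported on the pairs eligible for $g$ under $d$;
* $(y')_i^t$ lies in the convex hull of $L_i\cap[\alpha_i^t,\beta_i^t]$, computed under $d$.

The images are nonempty, closed and convex. The graph is also closed, because each of the three permitted sets can only shrink under a sufficiently small change of $(d,x,y)$. For the first two, this holds because strict violations persist. For the third, strict inequalities among the $d_k^t$ persist, so $\alpha_i^t$ cannot fall and $\beta_i^t$ cannot rise. By Kakutani's theorem, there is a fixed point $(d,x,y)$.

Fix an agent $i$. Since $b_0\equiv0$, we have $e_i^0=0$. Let $t$ be the first index with $d_i^t>0$, which maximizes her excess. Her threshold equals one through round $t$, so no pair $(i,s)$ with $s\le t$ is eligible for any item. Hence $e_i^t\le0$, and her maximum excess is zero. Therefore, for every $t$,
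$$e_i^t\le0,\qquad\text{with equality if } d_i^t>0.\tag{5}$$
As $e_i^{T-1}\le m/w_i-\tau_{T-1}<0$, we obtain $d_i^{T-1}=0$.

To round $x$, view it as a flow. Each item sends one unit to its eligible pairs. Node $(i,t)$ forwards everything it receives to $(i,t+1)$, and $(i,T)$ forwards to a sink. The arc leaving $(i,t)$ carries the total amount assigned to $i$ by round $t$.

By flow integrality, there is an integral flow in which every arc value is the floor or the ceiling of its fractional value. The endpoints of the permitted range of $w_iy_i^t$ are integers. Hence (5) implies (4) for the rounded assignment. ∎

*Proof of Theorem 2.* First assume that all values lie in $(0,1)$, and let $X$ be the allocation from Lemma 3.

*Ordinal envy.* Every top set of $i$ can be written as $A=\{g:v_i(g)\ge\theta\}$ with $0<\theta\le1$. Let $t$ be the last index with $\lambda_i^t\ge\theta$. Then $d_i^t>0$, so $t\le T-2$. By (3), all items that $i$ receives by round $t$ belong to $A$. Thus
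$$|X_i\cap A|/w_i\ge z_i^t\ge\alpha_i^t\ge\tau_t .$$
An item assigned after round $t+1$ has $v_i(g)\le\lambda_i^{t+1}<\theta$. So, by (4) and (2), every agent $j$ has
$$|X_j\cap A|/w_j\le z_j^{t+1}\le b_{t+1}(N)\le\tau_t+\Delta(w).$$

*Subsidies.* We apply Lemma 2, whose first assumption follows from (3). Put $\psi_T=0$, and for $0\le t<T$ put
$$\psi_t(z)=\int_0^1\max\bigl\{0,\;z-b_t(\{k:d_k^t<a\})\bigr\}\,da .$$
This function is convex and nonnegative, and $\psi_t(\tau_t)=0$. By (4), the integrand has subgradient $1$ at $z_i^t$ when $0<a\le d_i^t$, and subgradient $0$ there when $a>d_i^t$. Hence $d_i^t$ is a subgradient of $\psi_t$ at $z_i^t$.

The subgradient inequality gives $\psi_t(z_j^t)\le d_j^t(z_j^t-\tau_t)$. By (3), an item given to $j$ in round $t+1$ has $\pi_g\le d_j^t$. Using (2) and $d^{T-1}=0$, we conclude that
$$r_j\le\sum_{t=0}^{T-2}d_j^t\bigl[(z_j^t-\tau_t)+(z_j^{t+1}-z_j^t)\bigr]\le\Delta(w)\sum_t d_j^t=\Delta(w).$$
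Lemma 2 now gives the required subsidies.

*General values.* Apply the above to the values $\varepsilon+(1-2\varepsilon)v_i(g)$ with $0<\varepsilon<1/2$, which have the same top sets. Along some sequence $\varepsilon\to0$, the allocation is constant and the subsidies converge. The WEF inequalities hold in the limit. ∎

### 4.3 Implications

**Corollary 1.** *For additive valuations, some weighted envy-freeable allocation has the property that*
$$k_{ij}=\left\lceil\frac{H}{1/w_i+1/w_j}\right\rceil$$
*transfers suffice for every pair $(i,j)$. If the weights are linearly independent over $\mathbb Q$, no $k_{ij}$ can be lowered.*

*For a fixed $\rho>1$, the least $k$ such that WEF$k$-T and weighted envy-freeability are compatible for all weights of ratio at most $\rho$ is $1+\lceil(n-2)\rho/2\rceil$.*

*Proof.* The first claim combines Theorem 2, Proposition 1 and Lemma 1.

With identical items, a transfer lowers $|X_j|/w_j-|X_i|/w_i$ by exactly $1/w_i+1/w_j$. So the second claim is Theorem 1 with $\delta=(k_{ij}-1)(1/w_i+1/w_j)<H$.

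Finally, $H/(1/w_i+1/w_j)\le1+(n-2)\rho/2$. This bound is approached by rationally independent weights of ratio at most $\rho$ that are nearly proportional to $(\rho,\rho,1,\dots,1)$. ∎

We have $k_{ij}=1$ exactly when $n=2$. This recovers the two-agent existence result of [2], and shows that it fails for almost all weights when $n\ge3$.

If the weights are proportional to positive integers $a_i$, then Proposition 1(2) gives $p_i\le a_i$, which recovers the subsidy bound of [12]. By Lemma 1, all weighted envy toward $j$ also disappears after deleting at most $a_j$ items. Taking every $a_i=1$ gives the existence statement of Brustle et al. [5].

An allocation is *fractionally Pareto efficient* if no fractional allocation Pareto dominates it. Market-based methods produce such allocations, and the next result shows that this property cannot be added to Theorem 2.

**Proposition 2.** *For every $k\ge1$, there is an instance with three equally weighted additive agents in which no allocation is envy-freeable, fractionally Pareto efficient and WEF$k$-T.*

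## 5 A Polynomial Time Algorithm

Lemma 3 uses a fixed point because the bundle sizes in one round depend on the thresholds of the next. We break this dependence by planning the next round first, using only items outside the current plan. In this section, weights and values are rational.

A *plan* on a set $S$ of items is a maximum-value partial assignment of $S$ that gives each agent $i$ at most $\lfloor4Hw_i\rfloor$ items. We take it to be nonempty whenever $S$ is. This is a transportation problem. Its dual gives numbers $\lambda_i,\pi_g\ge0$ such that:

* $v_i(g)\le\lambda_i+\pi_g$ for all $i$ and all $g\in S$, with equality if $g$ is assigned to $i$;
* $\pi_g=0$ if $g$ is unassigned;
* $\lambda_i=0$ if $i$ is below her capacity.

In particular, $\lambda_i\le1$.

**Algorithm 1 (Iterated matching with lookahead).** Compute a plan $P^1$ on $M$, with duals $\lambda^1$. For $t=1,2,\dots$, while some item is unallocated:

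1. Compute a plan $P^{t+1}$, with duals $\lambda^{t+1}$, on the unallocated items outside $P^t$.
2. Order the agents as $i_1,\dots,i_n$ by nondecreasing $d_i^t=\lambda_i^t-\lambda_i^{t+1}$.
3. Set $z_{i_1}^t=\lceil3Ht\rceil_{i_1}$ and $z_{i_r}^t=\lceil z_{i_{r-1}}^t\rceil_{i_r}$ for $r\ge2$.
4. With $z_i^0=0$, let agent $i$ keep $w_i(z_i^t-z_i^{t-1})$ of her items in $P^t$, or all of them if she has fewer. She keeps those that have appeared in the most plans, and returns the rest.

**Theorem 3.** *Let $K=\min\{\log_2m+2,\,1/w_{min}\}$. For additive valuations with item values in $[0,1]$, Algorithm 1 runs in polynomial time. Its output has ordinal envy at most $9KH$, and is WEF with subsidies $p_i\le17KHw_i$ that are computable in polynomial time.*

*Proof.* We have $3Ht\le z_i^t\le3Ht+H$. So the quota in step 4 is an integer between $2Hw_i$ and $4Hw_i$, and each agent keeps at least half of her planned items. While items remain, two consecutive plans cannot both be empty. The algorithm therefore stops after $T\le2m$ rounds, and $\lambda^{T+1}=0$.

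*Appearances.* Let $N_c$ count the items that appear in at least $c$ plans, and put $S_c=\sum_{c'\ge c}N_{c'}$. By step 4, each return can be matched to a distinct kept item with at least as many appearances. There are $S_{c+1}$ returns at a $c$-th or later appearance, so $S_{c+1}\le N_c$. Thus $S_2\le m$ and $S_{c+1}\le S_c/2$. No item appears in more than $\kappa=\log_2m+2$ plans.

*Ordinal envy.* Fix $i$ and $\theta\in(0,1]$, and let $A=\{g:v_i(g)\ge\theta\}$. Call round $t\le T+1$ *low* if $\lambda_i^t<\theta$, and *high* otherwise. In a high round, $i$ fills her quota with items of $A$. In a low round $t$, every item of $A$ not allocated earlier belongs to $P^{t-1}$ or $P^t$, where $P^0$ is empty.

Let $u(\theta)$ count the items of $A$ that $i$ keeps in low rounds. Let $h(\theta)$ count the switches between low and high rounds. If $A$ is empty, both are zero. Otherwise we have two estimates.

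First, let $g$ be an item of $A$ allocated last, say in round $s$. All later rounds are low. Since $g$ appears in at most $\kappa$ plans, at most $2\kappa$ rounds up to $s$ are low. Hence, for every $j$,
$$\frac{|X_j\cap A|}{w_j}-\frac{|X_i\cap A|}{w_i}\le z_j^s-(z_i^s-8\kappa H)\le9\kappa H .$$
Also $u(\theta)/w_i\le8\kappa H$ and $h(\theta)\le4\kappa+1$.

Second, let $f$ be the first low round. At most $8H$ items of $A$ remain after round $f-1$, since they fit in two plans. The same difference is therefore at most $H+8H/w_{min}$, and $u(\theta)/w_i\le8H/w_{min}$. Each later high round uses at least $2Hw_{min}$ of these items, so $h(\theta)\le8/w_{min}+1$.

Together, these estimates bound the difference by $9KH$, and give $u(\theta)/w_i\le8KH$ and $h(\theta)\le9K$.

For the remaining top set $A=M$, choose each plan to be inclusion-maximal among the optimal ones, and call a round low if $i$ is below capacity. The two facts about high and low rounds still hold, so the same estimates bound the difference.

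*Subsidies.* If an agent falls short of her quota, her threshold is zero. Fill the shortfall with dummy items of value zero. The first assumption of Lemma 2 then holds.

Define $\psi_t$ on $[z_{i_1}^t,z_{i_n}^t]$ to have slope $d_{i_r}^t$ between $z_{i_r}^t$ and $z_{i_{r+1}}^t$, and minimum value zero. By steps 2 and 3, it is convex and has the required subgradients. Its domain has length at most $H$, so $\psi_t(z_i^t)\le H|d_i^t|$. Since
$$\pi(X_i)=\int_0^1u(\theta)\,d\theta\qquad\text{and}\qquad\sum_t|d_i^t|=\int_0^1h(\theta)\,d\theta,$$
we obtain $r_i\le17KH$. Lemma 2 gives the subsidies explicitly. ∎

## 6 Matroidal Valuation

A valuation is *matroidal* if it is the rank function of a matroid on $M$. An allocation is *non-wasteful* if no transfer of a single item is a Pareto improvement. For even $m$, Aziz et al. [2] show that non-wasteful WEF outcomes can require a subsidy of $\frac m2(\rho-1)$. Their upper bound is $m\rho$.

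**Theorem 4.** *For matroidal valuations given by value oracles, one can compute in polynomial time a WEF outcome whose allocation is complete and maximizes $\sum_iv_i(X_i)$, and whose subsidies satisfy $p_i\le\lceil m/2\rceil(\rho-1)+1$.*

We use two known facts.

* One can compute in polynomial time disjoint bundles with $v_i(X_i)=|X_i|$ that maximize the sum of values and, subject to this, minimize the sum of squared values. The Lorenz dominating allocations of [3] have these properties; see also [4].
* Give edge $(i,j)$ the length $v_i(X_j)-v_i(X_i)$. If no cycle has positive length, then paying each agent the length of a longest path starting from her removes all unweighted envy [10].

The first two steps below are in the spirit of Goko et al. [9].

*Proof.* Start with the bundles from the first fact, and put $x_i=v_i(X_i)$. They satisfy
$$v_i(X_j)\le x_j\qquad\text{for all } i,j.\tag{6}$$

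*Completion.* An unallocated item $g$ increases no agent's value for her own bundle. We claim that it can be added to some bundle while preserving (6). Otherwise, each $j$ has an agent $f(j)\ne j$ with $v_{f(j)}(X_j\cup\{g\})>x_j$, and hence $v_{f(j)}(X_j)\ge x_j$. Rotating the bundles along a cycle of $f$, and adding $g$ to one of them, would increase welfare. So we can complete $X$ while keeping all $x_i$ and (6).

*Unweighted subsidies.* By (6), a path from $i$ to $j$ has length at most $x_j-x_i$, and no cycle is positive. Suppose that some path has length at least two, and choose one with the fewest edges. Lengths are integers, so its first edge is positive and all its edges are nonnegative.

The first agent can then gain one unit by taking an item from the second. By welfare optimality, the second loses one unit. If the path continues, she recovers it by taking an item from the third, and so on. This moves one unit from the last agent to the first, whose value was at least two smaller. The sum of squares decreases, a contradiction.

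Thus the longest-path subsidies $s_i$ lie in $\{0,1\}$. With $U_i=x_i+s_i$, envy-freeness reads $U_j-U_i\le x_j-v_i(X_j)$.

*Weighted subsidies.* Let $\bar U$ be the second largest entry of $U$, counting multiplicities. Put $\sigma_i=1/w_i-1/w_{max}$ and
$$\Phi_i=U_i/w_{max}+\sigma_i\max\{0,\,U_i-\bar U\}.$$
Take $i\ne j$. If $U_j\le U_i$, then $\Phi_j\le\Phi_i$. If $U_j>U_i$, then $\Phi_j-\Phi_i\le(U_j-U_i)/w_j$. In both cases, $\Phi_j-\Phi_i\le(x_j-v_i(X_j))/w_j$.

So, with $q_i=\Phi_i-x_i/w_i$, the payments $w_i(q_i+C)$ satisfy the WEF inequalities for any constant $C$. We have
$$q_i=s_i/w_{max}-\sigma_i\eta_i,\qquad\text{where }\eta_i=x_i-\max\{0,\,U_i-\bar U\}.$$
If $s_i=1$, then another agent has positive value, so $\bar U\ge1$. Hence $0\le\eta_i\le\min\{x_i,\bar U\}$. Some agent $k\ne i$ has $x_k\ge\bar U-1$, and $x_i+x_k\le m$, so $\eta_i\le\lceil m/2\rceil$.

Choosing $C=\lceil m/2\rceil(1/w_{min}-1/w_{max})$ gives nonnegative subsidies within the stated bound. ∎

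## 7 Conclusions

For additive valuations and every weight vector, we determined the ordinal envy that weighted envy-freeability can force. Identical items are the worst case, and one allocation meets the optimal worst-case bounds on both envy and subsidy per unit of weight. This answers the WEF1-T question of [2].

Our algorithm does not attain the optimal constant. For almost all weights, its guarantee is larger by a factor $O(\min\{\log m,1/w_{min}\})$, and for special weights the ratio can be greater. We do not know whether the outcome of Theorem 2 can be computed in polynomial time. We also do not know whether its guarantees are compatible with Pareto efficiency among integral allocations.

## Appendix

**Proof of Proposition 1.**

(1) Step $r$ of a staircase rises by at most $1/w_{i_r}$.

(2) Every $L_i$ contains all nonnegative multiples of $Q$. So a staircase never passes the first multiple of $Q$ that is strictly above $c_0$.

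(3) Rename the agents so that the ordering is $1,\dots,n$, and let $0<\varepsilon<1/2$. Kronecker's theorem states that if $1,\xi_2,\dots,\xi_n$ are linearly independent over $\mathbb Q$, then the positive integer multiples of $(\xi_2,\dots,\xi_n)$ are dense modulo one.

Apply it to $\xi_r=w_r/w_1$. We obtain a positive $c_1\in L_1$ such that each $L_r$ with $r\ge2$ has a point $c_r$ within $\varepsilon/3$ of $c_1+\sum_{s=2}^r(1/w_s-\varepsilon)$. Then $0<c_r-c_{r-1}<1/w_r$, so $c_r=\lceil c_{r-1}\rceil_r$. The resulting staircase has height at least $H-n\varepsilon$. ∎

**Proof of Proposition 2.** Take one large item and $21k$ small items. Agents 1 and 2 value the large item at $14k$ and each small item at $1$. Agent 3 values them at $98k$ and $8$. A common rescaling puts all values in $[0,1]$.

Suppose that agent 3 holds the large item. If another agent holds a small item, exchanging it for a $1/(14k)$ fraction of the large item is a Pareto improvement. So fractional efficiency forces agent 3 to hold everything. After at most $k$ transfers, agent 1 has value at most $15k$ and values the remainder at $20k$ or more.

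Otherwise, by symmetry, agent 1 holds the large item. Condition (1) for agents 1 and 3 gives $7|X_3|\ge84k$. Thus $|X_3|\ge12k$ and $|X_2|\le9k$. Both bundles contain only small items, so $k$ transfers do not suffice for $(2,3)$. ∎
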